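\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Cutset Bounds for the Consensus Gramian by Induction on the Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Roy and Xue's cutset theorem for discrete-time consensus models with a row-stochastic state matrix. The theorem bounds the controllability Gramian on a set of target nodes by its largest diagonal entry on any vertex cutset that separates the targets from the inputs. The proof is a single induction on the time horizon, and needs no convolution estimate, no search through the graph, and no connectivity assumption. The same step shows that the horizon on the cutset can be shortened by the distance from the cutset to the targets. The companion result on the signs of inverse Gramian submatrices, for ergodic models and long horizons, is derived from one block-matrix identity.
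\end{abstract}

\section{Introduction}

The energy needed to steer selected nodes of a linear network is governed by a principal submatrix of the controllability Gramian. Relationships between this energy and the network's graph have been studied both for full-state control \cite{pzb} and for control of a remote target node \cite{vosughi}. For the discrete-time consensus model, Roy and Xue \cite{rx} obtained a main result with two parts. The central part is a cutset theorem \cite[Theorem 3]{rx}: no Gramian entry on the target nodes exceeds the largest diagonal entry on a cutset separating them from the inputs. The other part is a sign pattern for inverses of Gramian submatrices \cite[Theorem 1, Item 5]{rx}, which is obtained there by citing matrix-theoretic results.

Two routes to the cutset theorem are known to us. The original proof treats the nodes behind the cutset as a subsystem driven by the cutset's states. It solves this subsystem as a convolution, bounds the kernel using powers of an auxiliary stochastic matrix, and then applies an energy inequality for convolutions. A shorter route is contained in the work of Sarker and Roy on $l_p$ gains \cite[proof of Theorem 1]{sr}, which is the closest precedent for this note. They apply convexity to a node's update, sum over time, discard a boundary term, and eliminate the self-loop. This bounds the response energy at an unactuated node by an average of its neighbors' energies over the {\em same} horizon, and for impulse inputs these energies make up the Gramian's diagonal. Such inequalities are circular when the graph has cycles. A second argument is therefore needed, which moves from node to node and uses the case of equality to ensure that the cutset is reached. The continuous-time analysis in \cite{rsx} has the same two stages.

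The aim of this note is to show that the second stage can be dropped, and the first replaced by an identity. At an unactuated node, the Gramian's diagonal entry is exactly an average of Gramian entries at its neighbors for a horizon that is {\em one step shorter}. The cutset theorem can therefore serve as its own induction hypothesis. The contributions are: 1) a proof of the full cutset theorem along these lines, for every row-stochastic state matrix and any number of inputs; 2) a sharper bound that accounts for the distance from the cutset to the targets; and 3) a direct proof of the sign pattern for ergodic models and long horizons.

The ingredients are classical. The identity is one entry of the Lyapunov recursion, and is a close relative of the convexity step in \cite{sr}. Induction on time is the usual way to prove the maximum principle for a discrete heat equation. What is offered here is their combination at the level of Gramian entries. The Perron-eigenvector and long-horizon asymptotic results of \cite{rx} are not revisited.

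Section 2 describes the model, and Section 3 collects elementary facts about the Gramian. The proofs are in Section 4. Section 5 gives an example showing that the cutset bounds are sharp.

\section{Model}

The model is that of \cite{rx}. The states of $n$ nodes evolve from ${\bf x}[0]={\bf 0}$ according to
\begin{equation}
{\bf x}[k+1]=A{\bf x}[k]+B{\bf u}[k].
\end{equation}
Here $A=[a_{ij}]$ is row-stochastic: its entries are nonnegative and each row sums to $1$. The columns of $B$ are the standard basis vectors ${\bf e}_s$ for $s$ in a nonempty set ${\cal S}$ of {\em sources}. In particular, row $t$ of $B$ is zero when $t\notin{\cal S}$. A nonempty set ${\cal T}$ of $p$ {\em targets} is given, and ${\bf y}[k]$ denotes the restriction of ${\bf x}[k]$ to ${\cal T}$.

The network's graph has an edge from $j$ to $i$ when $a_{ij}>0$. We write ${\cal N}(i)=\{j : a_{ij}>0\}$ for the set of in-neighbors of $i$, which may include $i$ itself.

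\begin{definition}
A nonempty set ${\cal C}$ of nodes is a {\em separating cutset} for ${\cal T}$ if every directed path from a source to a node of ${\cal T}$ contains a node of ${\cal C}$.
\end{definition}

Endpoints count as nodes of a path, so ${\cal C}$ may overlap ${\cal S}$ or ${\cal T}$. A single node counts as a path of length zero, so a target that is also a source must lie in ${\cal C}$. Allowing paths to repeat nodes does not change the definition, since cycles can be deleted from them.

The model is called {\em ergodic} if $A$ is irreducible and aperiodic, or equivalently if some power of $A$ is entrywise positive. Ergodicity is a standing assumption in \cite{rx}. Here it is assumed only where stated.

\section{Preliminaries: The Gramian and Control Energy}

The controllability Gramian for horizon $k$ is
\begin{equation}\label{eq:gram}
W(k)=\sum_{r=0}^{k-1}(A^rB)(A^rB)^T, \qquad W(0)=0.
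\end{equation}
Its entries are written $W_{ij}(k)$, and its principal submatrix on a set ${\cal B}$ of nodes is written $W({\cal B},k)$.

Each summand in \eqref{eq:gram} is entrywise nonnegative and positive semidefinite. Hence $W(k)$ has both properties, and its entries are nondecreasing in $k$. Evaluating its quadratic form at ${\bf e}_i-{\bf e}_j$ gives
\begin{equation}\label{eq:psd}
W_{ij}(k)\le \tfrac12\big(W_{ii}(k)+W_{jj}(k)\big).
\end{equation}
Splitting off the term $r=0$ gives the Lyapunov recursion
\begin{equation}\label{eq:lyap}
W(k+1)=AW(k)A^T+BB^T.
\end{equation}

The cutset theorem needs nothing more. The rest of this section is used only to translate it into energy bounds. The {\em energy} of an input over a horizon $k_f\ge1$ is $\sum_{k=0}^{k_f-1}\|{\bf u}[k]\|_2^2$. An infeasible task is assigned energy $\infty$, and we set $1/0=\infty$. The following metrics are from \cite{rx}.

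\begin{definition}
Let $F(k_f,\alpha)$ be the least energy that achieves $\alpha^T{\bf y}[k_f]=1$, and let $F_{min}(k_f)$ be its minimum over $\|\alpha\|_1=1$. Let $E_{min}(k_f)$ be the least energy that achieves $\|{\bf y}[k_f]\|_2=1$. Let $E_{\cal C}(k_f)$ be the least energy that achieves $x_c[k_f]=1$ for some $c\in{\cal C}$.
\end{definition}

All of them can be handled with one standard formula.

\begin{lemma}\label{lem:energy}
For ${\bf v}\in\mathbb{R}^n$, the least energy that achieves ${\bf v}^T{\bf x}[k_f]=1$ is $1/({\bf v}^TW(k_f){\bf v})$.
\end{lemma}

\begin{proof}
Stack the inputs into one vector ${\bf u}$, and let ${\bf g}=[A^{k_f-1}B\ \cdots\ AB\ \ B]^T{\bf v}$. Then ${\bf v}^T{\bf x}[k_f]={\bf g}^T{\bf u}$ and $\|{\bf g}\|_2^2={\bf v}^TW(k_f){\bf v}$. If ${\bf g}={\bf 0}$, the task is infeasible. Otherwise ${\bf g}^T{\bf u}=1$ forces $\|{\bf u}\|_2^2\ge 1/\|{\bf g}\|_2^2$ by the Cauchy--Schwarz inequality, with equality at ${\bf u}={\bf g}/\|{\bf g}\|_2^2$.
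\end{proof}

\section{Main Results}

We treat the matrix-theoretic result first and the cutset theorem second. The two proofs are independent.

\begin{theorem}[Sign pattern]\label{thm:sign}
Suppose that $Q=W({\cal B},k_f)$ is invertible, and let $R=Q^{-1}$. Split ${\cal B}$ into any two nonempty sets, and partition $Q$ and $R$ into blocks $Q_{ij}$ and $R_{ij}$ accordingly. If $Q_{12}\ne0$, then $R_{12}$ has a negative entry. For an ergodic model and all sufficiently large $k_f$, this applies to every such split.
\end{theorem}

\begin{proof}
The upper-right block of $RQ=I$ reads $R_{11}Q_{12}+R_{12}Q_{22}=0$. Let ${\bf q}$ be a nonzero column of $Q_{12}$, and let ${\bf z}$ be the corresponding column of $Q_{22}$. Since $Q$ is positive definite, so are $R$ and $R_{11}$. Hence
\[
{\bf q}^TR_{12}{\bf z}=-{\bf q}^TR_{11}{\bf q}<0.
\]
Both ${\bf q}$ and ${\bf z}$ are nonnegative, so $R_{12}$ has a negative entry. Finally, if $A^{k_0}$ is entrywise positive, then by \eqref{eq:gram} so is $W(k_f)$ for every $k_f>k_0$.
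\end{proof}

The last assertion is Item 5 of \cite[Theorem 1]{rx}. The underlying matrix fact is due to Fiedler \cite{fiedler} for positive matrices, and to Roy and Xue \cite{rxsign} for irreducible nonnegative ones. As described in \cite{rxsign}, the first of these proofs uses Hadamard products. The second uses Perron--Frobenius theory and eigenvalue interlacing.

We now come to the main theorem, which is \cite[Theorem 3]{rx} without the ergodicity assumption. For a cutset ${\cal C}$, define
\[
\mu(k)=\max_{c\in{\cal C}}W_{cc}(k).
\]
Like the Gramian's entries, $\mu(k)$ is nondecreasing in $k$.

\begin{theorem}[Cutset theorem]\label{thm:cut}
Let $A$ be row-stochastic, and let ${\cal C}$ be a separating cutset for ${\cal T}$. For every $k_f\ge0$:
\begin{enumerate}
\item $W_{ij}(k_f)\le\mu(k_f)$ for all $i,j\in{\cal T}$.
\item $\alpha^TW({\cal T},k_f)\alpha\le\mu(k_f)$ whenever $\|\alpha\|_1=1$.
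\item $\lambda_{max}(W({\cal T},k_f))\le p\,\mu(k_f)$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Item 1:} Fix ${\cal C}$. We use induction on the horizon, for all sets ${\cal T}$ separated by ${\cal C}$ at once. At horizon $0$ both sides vanish. Assume the claim at horizon $k$. By \eqref{eq:psd}, it suffices to show that $W_{tt}(k+1)\le\mu(k+1)$ for each $t\in{\cal T}$.

For $t\in{\cal C}$ this holds by the definition of $\mu$. If $t\notin{\cal C}$, then $t$ is not a source. Moreover ${\cal C}$ is a separating cutset for ${\cal N}(t)$, because a path from a source to ${\cal N}(t)$ avoiding ${\cal C}$ would extend by one edge to such a path to $t$. So \eqref{eq:lyap} and the induction hypothesis for ${\cal N}(t)$ give
\begin{equation}\label{eq:step}
W_{tt}(k+1)=\sum_{i,j\in{\cal N}(t)}a_{ti}\,a_{tj}\,W_{ij}(k)\le\mu(k)\le\mu(k+1),
\end{equation}
since the weights $a_{ti}a_{tj}$ are nonnegative and sum to $1$.

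{\em Items 2 and 3:} By Item 1, the entries of $W({\cal T},k_f)$ lie in $[0,\mu(k_f)]$. Its quadratic form at $\alpha$ is therefore at most $\mu(k_f)\|\alpha\|_1^2$. Its eigenvalues are nonnegative, so the largest is at most the trace, which is at most $p\,\mu(k_f)$.
\end{proof}

Cycles and self-loops need no attention in this proof. The set ${\cal N}(t)$ need not be any closer to the cutset than $t$ is, because the quantity that decreases is the horizon. In \cite{sr}, this one-step shift is given up in passing from inequality (9) to inequality (10) of that paper, and the subsequent search through the graph compensates for its loss.

The energy bounds of \cite[Theorem 4]{rx} follow directly.

\begin{theorem}[Energy bounds]\label{thm:energy}
Under the hypotheses of Theorem \ref{thm:cut}, for every $k_f\ge1$:
\begin{enumerate}
\item $F(k_f,\alpha)\ge E_{\cal C}(k_f)$ whenever $\|\alpha\|_1=1$, and hence $F_{min}(k_f)\ge E_{\cal C}(k_f)$.
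\item $E_{min}(k_f)\ge E_{\cal C}(k_f)/p$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:energy}, $E_{\cal C}(k_f)=1/\mu(k_f)$ and $F(k_f,\alpha)=1/(\alpha^TW({\cal T},k_f)\alpha)$. Item 1 is thus Item 2 of Theorem \ref{thm:cut}. An input that reaches ${\bf y}[k_f]=\overline{\bf y}$ with $\|\overline{\bf y}\|_2=1$ achieves $\overline{\bf y}^T{\bf y}[k_f]=1$. Its energy is therefore at least $F(k_f,\overline{\bf y})\ge1/\lambda_{max}(W({\cal T},k_f))$, and Item 3 of Theorem \ref{thm:cut} gives Item 2.
\end{proof}

The last inequality in \eqref{eq:step} wastes one time step at each node outside the cutset. Keeping these steps yields a stronger bound. Set $\mu(k)=0$ for $k<0$.

\begin{theorem}[Distance refinement]\label{thm:delay}
Under the hypotheses of Theorem \ref{thm:cut}, let $d\ge0$ be an integer such that every directed path from ${\cal C}$ to ${\cal T}$ has at least $d$ edges. Then all three items of Theorem \ref{thm:cut} hold with $\mu(k_f-d)$ in place of $\mu(k_f)$.
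\end{theorem}

\begin{proof}
We use induction on $d$, for all ${\cal T}$ and $k_f$ at once. The case $d=0$ is Theorem \ref{thm:cut}, and the case $k_f=0$ is trivial. Let $d,k_f\ge1$ and $t\in{\cal T}$. Then $t\notin{\cal C}$, so as before $t$ is not a source and ${\cal C}$ is a separating cutset for ${\cal N}(t)$. Every path from ${\cal C}$ to ${\cal N}(t)$ has at least $d-1$ edges. By the induction hypothesis, the entries of $W({\cal N}(t),k_f-1)$ are at most $\mu(k_f-d)$. The equality in \eqref{eq:step} then gives $W_{tt}(k_f)\le\mu(k_f-d)$. Item 1 follows from \eqref{eq:psd}, and Items 2 and 3 follow from Item 1 as before.
\end{proof}

Consequently, for $k_f>d$, Theorem \ref{thm:energy} holds with $E_{\cal C}(k_f-d)$ in place of $E_{\cal C}(k_f)$. Moving a target to a unit value costs at least as much as moving some cutset node there $d$ steps earlier.

{\em Remark:} Theorems \ref{thm:cut}--\ref{thm:delay} extend to signed matrices with $\sum_j|a_{ij}|\le1$ for every $i$, where edges are defined by $a_{ij}\ne0$. One bounds $|W_{ij}|$ instead of $W_{ij}$ throughout. Inequality \eqref{eq:psd} holds for $|W_{ij}|$ by evaluating at ${\bf e}_i\pm{\bf e}_j$, and the weights in \eqref{eq:step} have absolute sum at most $1$.

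\section{Example}

The cutset bounds are sharp even among ergodic models. Fix $p,d\ge1$. Take a source $s$, a chain of nodes $v_0,\hdots,v_{d-1}$, and $p$ targets. Node $v_0$ copies the state of $s$, each later node of the chain copies its predecessor, and every target copies $v_{d-1}$. (Node $i$ copies node $j$ if $a_{ij}=1$.) For the source, set $a_{ss}=1/2$ and $a_{st}=1/(2p)$ for each target $t$. The graph is strongly connected and has a self-loop, so the model is ergodic. The set ${\cal C}=\{v_0\}$ is a separating cutset at distance $d$ from the targets.

For each target $t$, the quantity ${\bf e}_t^TA^rB$ is zero for $r<d$ and equals ${\bf e}_{v_0}^TA^{r-d}B$ for $r\ge d$. Therefore
\[
W({\cal T},k_f)=\mu(k_f-d)\,{\bf 1}{\bf 1}^T,
\]
where ${\bf 1}$ is the all-ones vector. All three bounds of Theorem \ref{thm:delay} are attained at every horizon, the second by any nonnegative $\alpha$ with $\|\alpha\|_1=1$.

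By the convergence theorem for ergodic Markov chains, the increments $\mu(k+1)-\mu(k)=({\bf e}_{v_0}^TA^k{\bf e}_s)^2$ tend to a positive limit. Hence $\mu(k_f-d)/\mu(k_f)\to1$ as $k_f\to\infty$, and the constants $1$, $1$ and $p$ in Theorem \ref{thm:cut} cannot be reduced.

\begin{thebibliography}{9}

\bibitem{pzb}
F.~Pasqualetti, S.~Zampieri, and F.~Bullo, ``Controllability metrics, limitations and algorithms for complex networks,'' arXiv:1308.1201, 2013.

\bibitem{vosughi}
A.~Vosughi, C.~Johnson, M.~Xue, S.~Roy, and S.~Warnick, ``Target control and source estimation metrics for dynamical networks,'' {\em Automatica}, vol.~100, pp.~412--416, 2019.

\bibitem{rx}
S.~Roy and M.~Xue, ``Controllability-Gramian submatrices for a network consensus model,'' arXiv:1903.09125, 2019.

\bibitem{sr}
S.~Sarker and S.~Roy, ``On the spatial pattern of input-output metrics for a network synchronization process,'' arXiv:2207.10868, 2022.

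\bibitem{rsx}
S.~Roy, S.~Sarker, and M.~Xue, ``Propagation stability concepts for network synchronization processes,'' arXiv:2210.04370, 2022.

\bibitem{fiedler}
M.~Fiedler, ``Old and new about positive definite matrices,'' {\em Linear Algebra and its Applications}, vol.~484, pp.~496--503, 2015.

\bibitem{rxsign}
S.~Roy and M.~Xue, ``Sign patterns of inverse doubly-nonnegative matrices,'' arXiv:1903.04141, 2019.

\end{thebibliography}

\end{document}
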